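# Residual Sums in Lower Bounds for Private Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the lower bounds of Alabi & Wiggins (2023) for private constrained group-objective optimization: excess risk $\Omega(K/(\epsilon n))$ under pure differential privacy and $\Omega(\sqrt K/(\epsilon n))$ under approximate differential privacy. We give short, direct proofs based on two observations: (i) a private algorithm cannot guess much about a random record, and (ii) for records drawn from a Pólya urn, the empirical mean is *exactly* the sum of the leave-one-out residuals. The proofs use no packing, fingerprinting lemma or lower bound for marginals. The only probabilistic tool they import is Hoeffding's inequality. They keep the original probabilities $1/2$ and $1/3$ and allow any $\delta\le 1/(100n)$.

## 1 Introduction

Differential privacy (DP) (Dwork et al., 2006) has a price in accuracy that grows with the dimension. Alabi & Wiggins (2023, Theorems 5.1 and 5.2) quantify this price for constrained optimization over $K$ groups. They reduce to lower bounds for 1-way marginals from Bassily et al. (2014), and those bounds contain the difficulty. One rests on a packing construction (Hardt & Talwar, 2010), the other on robust fingerprinting codes (Bun et al., 2014). *Our goal is to prove both theorems from the definition of privacy, with as little machinery as possible.*

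The main idea is to *write the mean of the data as a sum of unpredictable pieces*. We draw $m$ records so that the conditional expectation of each, given the rest, is the sum of the rest divided by $m$. The $m$ prediction errors then add up to the mean. A private unit vector has inner product about $1/\sqrt K$ with each error, so it is nearly orthogonal to the mean when $m\ll\sqrt K$. For pure privacy, one random record, repeated, is enough.

The closest earlier proofs are the Bayesian fingerprinting arguments, such as that of Narayanan (2023). They draw a hidden population parameter and center the records at it. They then use a conjugate posterior to show that an accurate output correlates with the centered records in expectation. We center each record using the other records. The hidden parameter disappears, and the correlation bound becomes a one-line identity that holds for every dataset and does not involve the algorithm. Section 5 gives further comparisons.

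**In summary, this paper contributes the following:**

- A proof of the $(\epsilon,\delta)$ bound from this identity. It also improves the stated bound by a factor of $\sqrt{1+\epsilon}$.
- A proof of the $(\epsilon,0)$ bound from the area of one spherical cap. This is the classical volume argument with the packing and the reduction removed.

## 2 Background and Group Privacy

This section fixes notation and records the one consequence of privacy that we use.

**Setup.** Records and decisions lie on the unit sphere $\mathbb S\subset\mathbb R^K$, which Alabi & Wiggins denote by $B_2^K$. For a dataset $D\in\mathbb S^n$ with mean $\bar x$, their objective and constraint are
$$f(\ell(c,D))=-\langle c,\bar x\rangle,\qquad g(\ell(c,D))=\|\bar x\|-\langle c,\bar x\rangle .$$
A decision is $\alpha$-accurate if $g\le\alpha$ and $f$ is within $\alpha$ of its minimum subject to $g\le0$. That minimum is $-\|\bar x\|$, so both requirements say
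$$\operatorname{err}(c,D):=\|\bar x\|-\langle c,\bar x\rangle\le\alpha .$$

**Remark.** We take $K\ge2$ throughout. Then any number $q\ne1$ of positions can be *padded* with unit vectors that sum to zero, namely the vertices of a regular $q$-gon. Also, if an algorithm errs with probability at least $p$ on a random dataset, it does so on some fixed dataset.

**Definition 2.1** (Differential privacy). *An algorithm $\mathcal M:\mathbb S^n\to\mathbb S$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal M(D)\in A]\le e^\epsilon\Pr[\mathcal M(D')\in A]+\delta$ for all measurable $A$ and all $D,D'$ that differ in one record.*

**Lemma 2.2.** *Let $\mathcal M$ be $(\epsilon,\delta)$-DP and put $\delta_k=ke^{(k-1)\epsilon}\delta$. Let $v\in\mathbb S$ be random, and let $D_v$ hold $v$ in $k$ fixed positions and fixed records elsewhere. Then for every measurable $E\subseteq\mathbb S\times\mathbb S$,*
$$\Pr[(\mathcal M(D_v),v)\in E]\le e^{k\epsilon}\sup_{c\in\mathbb S}\Pr[(c,v)\in E]+\delta_k .$$

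*Proof.* Fix $w\in\mathbb S$. For each value of $v$, apply Definition 2.1 $k$ times to pass from $D_v$ to $D_w$. Averaging over $v$ bounds the left side by $e^{k\epsilon}\Pr[(\mathcal M(D_w),v)\in E]+\delta_k$, and $\mathcal M(D_w)$ is independent of $v$. $\square$

## 3 Random Directions & Urn Records

We now describe the two distributions from which the hard datasets are drawn.

### 3.1 One Repeated Record

**Lemma 3.1.** *Let $\mathcal M$ be $(\epsilon,\delta)$-DP, let $1\le k\le n$ with $k\ne n-1$, and put $r=e^{-k\epsilon/(K-1)}$. On some dataset $D$, with probability at least $1/2-\delta_k$,*
$$\operatorname{err}(\mathcal M(D),D)\ge\frac kn\left(1-\sqrt{1-r^2}\right)\ge\frac{kr^2}{2n}.$$

*Proof.* Take $k$ copies of a uniform $v\in\mathbb S$ and pad. The error of $c$ is $\frac kn(1-\langle c,v\rangle)$. The cap $\{v:\langle c,v\rangle>\sqrt{1-r^2}\}$ has area $\int_{\|y\|<r}(1-\|y\|^2)^{-1/2}dy$, where $y\in\mathbb R^{K-1}$. Substituting $y=ry'$ bounds this by $r^{K-1}$ times the area of a hemisphere. Thus, for every $c\in\mathbb S$ and every $0<r\le1$,
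$$\Pr\left[\langle c,v\rangle>\sqrt{1-r^2}\right]\le\tfrac12r^{K-1}. \tag{1}$$
For our choice of $r$, the right side is $\frac12e^{-k\epsilon}$. Now apply Lemma 2.2. $\square$

### 3.2 Records That Predict One Another

**Lemma 3.2.** *For every $m$ there are random $x_1,\dots,x_m\in\{\pm1/\sqrt K\}^K$ such that:*

*(a) given the other records, $x_i$ has independent coordinates and mean $\frac1m\sum_{j\ne i}x_j$;*

*(b) $\mathbb E\langle x_i,x_j\rangle=1/2$ for $i\ne j$.*

*Proof.* Independently for each coordinate, draw the $m$ signs in order. After $p$ plus signs and $q$ minus signs, the next sign is plus with probability $(p+\frac12)/(p+q+1)$. Its mean is $(p-q)/(p+q+1)$. This gives (a) for $i=m$ and (b) for $(i,j)=(1,2)$.

A complete sequence with $p$ plus and $q$ minus signs has probability
$$\frac1{m!}\prod_{j=0}^{p-1}\left(j+\tfrac12\right)\prod_{j=0}^{q-1}\left(j+\tfrac12\right),$$
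whatever its order. So the records are exchangeable, and (a) and (b) hold for all indices. $\square$

**Why this urn?** Its residuals $z_i=x_i-\frac1m\sum_{j\ne i}x_j$ *sum* to the *average* $s$ of the records:
$$\sum_{i=1}^m z_i=\Big(1-\frac{m-1}m\Big)\sum_{i=1}^m x_i=\frac1m\sum_{i=1}^m x_i=s. \tag{2}$$
This average is also long. Since $\|s\|\le1$, part (b) gives $\mathbb E\|s\|\ge\mathbb E\|s\|^2\ge1/2$.

## 4 Lower Bounds

We can now answer the question: *how large an error must a private algorithm make on its worst dataset?* The constants in $\Omega(\cdot)$ are absolute.

**Remark.** The original statements leave three restrictions implicit. The bound must be truncated at a constant, as it is in the lemmas that their proofs invoke. The dimension must be at least $2$. Finally, $\epsilon$ cannot be arbitrarily large, and we take $\epsilon\le K$. Appendix A gives the counterexamples. It also extends the bounds to every larger $\epsilon$ for which they hold uniformly in $n$, and raises the truncation level to any constant below $1$.

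### 4.1 $(\epsilon,0)$ Lower Bound

The idea is to repeat one random record about $K/\epsilon$ times.

**Theorem 4.1** (Theorem 5.1 of Alabi & Wiggins). *Let $n\ge1$, $K\ge2$ and $0<\epsilon\le K$. For every $(\epsilon,0)$-DP algorithm $\mathcal M$ there is a dataset $D\in\mathbb S^n$ on which, with probability at least $1/2$,*
$$\operatorname{err}(\mathcal M(D),D)=\Omega\Big(\min\Big\{1,\frac K{\epsilon n}\Big\}\Big).$$

*Proof.* Let $k=\min\{n,\lceil K/\epsilon\rceil\}$, raised to $n$ if it equals $n-1$. Then $k\epsilon\le K+2\epsilon\le6(K-1)$. Lemma 3.1 gives error at least $e^{-12}k/(2n)$ with probability at least $1/2$. $\square$

### 4.2 $(\epsilon,\delta)$ Lower Bound

Here we repeat each urn record about $1/\epsilon$ times. We use the inequality of Hoeffding (1963): a sum of independent centered variables, lying in intervals of lengths $d_l$, exceeds $t$ in absolute value with probability at most $2\exp(-2t^2/\sum_l d_l^2)$.

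**Theorem 4.2** (Theorem 5.2 of Alabi & Wiggins, strengthened). *Let $n\ge1$, $K\ge2$, $0<\epsilon\le K$ and $\delta\le1/(100n)$. For every $(\epsilon,\delta)$-DP algorithm $\mathcal M$ there is a dataset $D\in\mathbb S^n$ on which, with probability at least $1/3$,*
$$\operatorname{err}(\mathcal M(D),D)=\Omega\Big(\min\Big\{1,\frac{\sqrt{K(1+\epsilon)}}{\epsilon n}\Big\}\Big).$$

*Proof.* Assume $n\ge3$; Lemma A.1 covers $n\le2$. Set
$$k=\min\{n-2,\lceil1/\epsilon\rceil\},\qquad B=\frac1{100}\sqrt{\frac K{1+\epsilon}},\qquad m=\max\Big\{1,\Big\lfloor\min\Big\{\frac{n-2}k,B\Big\}\Big\rfloor\Big\}.$$
Then $k\epsilon\le1+\epsilon$ and $\delta_k\le3k\delta$. Either $k=n-2$ or $k\ge(1+\epsilon)/(2\epsilon)$, so
$$\min\Big\{\frac n6,\frac{\sqrt{K(1+\epsilon)}}{400\epsilon}\Big\}\le mk\le n-2 .$$
It therefore suffices to force error $\Omega(mk/n)$. If $m=1$, Lemma 3.1 does so, since $k\epsilon\le3(K-1)$ and $\delta_k\le0.03$.

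Otherwise $m\le B$. Let $D$ consist of $k$ copies of each of the urn records $x_1,\dots,x_m$, plus padding, and let $\hat c=\mathcal M(D)$. Condition on the records $x_j$ with $j\ne i$. For a fixed unit vector $c$, Lemma 3.2(a) and Hoeffding's inequality give $\Pr[|\langle c,z_i\rangle|>t]\le2e^{-Kt^2/2}$. With $t_0=\sqrt{2(1+\epsilon)/K}$, Lemma 2.2 then gives
$$\Pr[|\langle\hat c,z_i\rangle|>t_0+u]\le2e^{-Ku^2/2}+3k\delta\qquad(u\ge0).$$
Since $\|z_i\|\le2$, integrating over $0\le u\le2$ and removing the conditioning yields
$$\mathbb E|\langle\hat c,z_i\rangle|\le t_0+\sqrt{\frac{2\pi}K}+6k\delta\le4\sqrt{\frac{1+\epsilon}K}+6k\delta. \tag{3}$$
By (2), $\mathbb E|\langle\hat c,s\rangle|\le0.04\,m/B+6mk\delta\le0.1$.

Hence $R=\|s\|-|\langle\hat c,s\rangle|$ has mean at least $0.4$. As $R\le1$, we get $0.4\le0.1+0.9\Pr[R\ge0.1]$, so $R\ge0.1$ with probability at least $1/3$. Finally, $D$ has mean $\frac{mk}ns$, so $\operatorname{err}(\hat c,D)\ge\frac{mk}nR$. $\square$

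## 5 Additional Related Work

**Packing & Padding.** The rates for linear losses are due to Bassily et al. (2014), who also repeat and pad records. Lemma 2.2 is standard group privacy in averaged form. Lemma 3.1 is an averaged form of the volume argument of Hardt & Talwar (2010), and we claim no novelty for its principle.

**Fingerprinting.** Bounding the correlation of a private output with each centered record is the strategy of Bun et al. (2014) and Dwork et al. (2015). Attias et al. (2024) apply such correlations directly to linear losses. The short proofs in this line use a fingerprinting lemma, obtained by differentiating in a hidden bias and integrating by parts (Bun et al., 2017; Steinke & Ullman, 2017). Narayanan (2023) uses posterior means instead, and Gaucher et al. (2026) describe a Bayesian bound for Gaussian means as folklore. Identity (2) takes the place of this step. It concerns the empirical mean of unit vectors, so no truncation or passage from population to sample is needed. It holds pointwise, so it controls $|\langle\hat c,s\rangle|$, and the probability $1/3$ follows without amplification.

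**The Urn.** The distribution in Lemma 3.2 is classical. It is the law of independent signs with a common arcsine-distributed bias, which Tardos (2008) uses in truncated form. Its prediction rule is that of Krichevsky & Trofimov (1981). Škorić (2015) uses the symbol counts of all users in tracing scores. The variant in Lemma A.2 corresponds to the beta priors of Steinke & Ullman (2017). We have not seen (2) used to prove a privacy lower bound.

**Information-Theoretic Proofs.** Feldman et al. (2026) recover the $\sqrt K/\epsilon$ rate for marginals, for sufficiently small $\delta$, without fingerprinting. Their method also applies to memorization and replicability. It relies on a Gaussian strong data processing inequality, its tensorization, and a mutual information bound for approximate DP. None of these is needed here.

## 6 Conclusion

We proved both lower bounds by applying group privacy to a single random vector at a time: a uniform direction in the pure case, and a leave-one-out residual in the approximate case. We did not optimize constants. It would be interesting to find identities like (2) for nonlinear statistics, such as regression coefficients.

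## References

- D. Alabi and C. Wiggins. Privacy budget tailoring in private data analysis. *TMLR*, 2023.
- I. Attias, G. K. Dziugaite, M. Haghifam, R. Livni, and D. M. Roy. Information complexity of stochastic convex optimization: Applications to generalization and memorization. arXiv:2402.09327, 2024.
- R. Bassily, A. Smith, and A. Thakurta. Private empirical risk minimization: Efficient algorithms and tight error bounds. *FOCS*, 2014.
- M. Bun, T. Steinke, and J. Ullman. Make up your mind: The price of online queries in differential privacy. *SODA*, 2017.
- M. Bun, J. Ullman, and S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. *STOC*, 2014.
- C. Dwork, F. McSherry, K. Nissim, and A. Smith. Calibrating noise to sensitivity in private data analysis. *TCC*, 2006.
- C. Dwork, A. Smith, T. Steinke, J. Ullman, and S. Vadhan. Robust traceability from trace amounts. *FOCS*, 2015.
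- V. Feldman, X. Lyu, and K. Talwar. Lower bounds for memorization, privacy and replicability from not-so-strong data processing inequalities. arXiv:2612.46744, 2026.
- R. Gaucher, E. Linder, A. Smith, J. Ullman, and L. Zakynthinou. Dimension-free private mean estimation is impossible without the covariance. arXiv:2611.06615, 2026.
- M. Hardt and K. Talwar. On the geometry of differential privacy. *STOC*, 2010.
- W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 1963.
- R. Krichevsky and V. Trofimov. The performance of universal encoding. *IEEE Trans. Inf. Theory*, 1981.
- S. Narayanan. Better and simpler lower bounds for differentially private statistical estimation. arXiv:2310.06289, 2023.
- B. Škorić. Tally-based simple decoders for traitor tracing and group testing. *IEEE Trans. Inf. Forensics Secur.*, 2015.
- T. Steinke and J. Ullman. Tight lower bounds for differentially private selection. *FOCS*, 2017.
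- G. Tardos. Optimal probabilistic fingerprint codes. *JACM*, 2008.

## A Helper Lemmas for Extreme Parameters

This appendix treats the edges of the parameter range. The proofs in Section 4 use it only for $n\le2$ in Theorem 4.2.

**Why restrict $K$ and $\alpha$?** Fix $w\in\mathbb S$. Output the better of $\pm w$ with probability $e^\epsilon/(1+e^\epsilon)$, and the other one otherwise. This is $(\epsilon,0)$-DP. At $\epsilon=1$, with probability above $2/3$, its error is at most $1$ for every $K$ and is $0$ for $K=1$. So the original statements cannot hold at $\alpha=1$ or at $K=1$.

**Lemma A.1.** *Let $n\ge1$, $K\ge2$, $\epsilon>0$ and $r=e^{-\epsilon/(K-1)}$. Every $(\epsilon,\delta)$-DP algorithm has, on some dataset, error $\Omega(r^2/n)$ with probability at least $1/2-\delta$. In particular, this error is $\Omega(1)$ if $n\le2$ and $\epsilon\le K$.*

*Proof.* For $n\ne2$, use Lemma 3.1 with $k=1$. For $n=2$, let $D=(v,w)$ with $v$ uniform and $w$ fixed, and put $u=(v+w)/\|v+w\|$. The map $T(c)=2\langle c,w\rangle c-w$ sends $\mathbb S$ to $\mathbb S$, is $4$-Lipschitz, and satisfies $T(u)=v$. Hence
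$$\operatorname{err}(c,D)=\tfrac14\|v+w\|\,\|u-c\|^2\ge\tfrac1{64}\|v+w\|\,\|v-T(c)\|^2 .$$
By (1), $v$ is within distance $\rho\le1$ of a given unit vector with probability at most $\rho^{K-1}/2$. So $\Pr[\|v+w\|<1/2]\le1/4$, and Lemma 2.2 gives $\Pr[\|v-T(\mathcal M(D))\|<r/2]\le1/4+\delta$. Outside these two events, the error is at least $r^2/512$. $\square$

**What happens when $\epsilon>K$?** Put $\rho=8e^{-\epsilon/K}$. By the usual volume bound, $\mathbb S$ has a $\rho$-net of size at most $(4/\rho)^K\le e^\epsilon/4$. Output a random net point, giving weight $e^\epsilon$ to one nearest the optimum and weight $1$ to each of the others. This is $(\epsilon,0)$-DP, and with probability above $4/5$ its error is at most $\rho^2/2=32e^{-2\epsilon/K}$. So both original bounds fail as $\epsilon\to\infty$.

Suppose that a lower bound $a\Phi/n$, with $\Phi=K/\epsilon$ or $\Phi=\sqrt K/\epsilon$, does hold for all $n$ at some $\epsilon>K$. Taking $n=1$ gives $a\Phi\le32e^{-2\epsilon/K}$, which forces $\epsilon/K\le\ln(32\sqrt K/a)$. Then $e^{-2\epsilon/(K-1)}$ and $e^{-2\epsilon/K}$ agree up to a factor depending only on $a$. Lemma A.1 therefore proves that lower bound, up to its constant.

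The last lemma gives the untruncated sample complexity statements $n=\Omega(K/(\epsilon\alpha))$ and $n=\Omega(\sqrt K/(\epsilon\alpha))$ for all $\alpha$ bounded away from $1$.

**Lemma A.2.** *For each $\eta\in(0,1)$ there is $a>0$ such that the error bound in Theorem 4.1 can be replaced by $\min\{1-\eta,aK/(\epsilon n)\}$. If $\delta\le a/n$, the bound in Theorem 4.2 can be replaced by $\min\{1-\eta,a\sqrt K/(\epsilon n)\}$.*

*Proof.* Let $b>0$ be small in terms of $\eta$, and let $a\le b$ be small in terms of $b$. The two theorems give the claims unless $\epsilon n\le bK$ or $\epsilon n\le b\sqrt K$, respectively. In those ranges, Lemma 3.1 with $k=n$ gives error at least $1-2\sqrt{\epsilon n/K}\ge1-\eta$ with probability at least $1/2-\delta_n$. This settles the pure case, and the approximate case when $\epsilon n\le1$.

Suppose then that $1<\epsilon n\le b\sqrt K$. Split all $n$ positions into as few blocks of size at most $\lceil1/\epsilon\rceil$ as possible. Their number $m$ is at most $\min\{n,2\epsilon n\}$, so $m\sqrt{1+\epsilon}\le3\epsilon n$.

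Fill block $i$ with copies of $x_i$, now using the urn rule $(p+\gamma/2)/(p+q+\gamma)$ with $\gamma=\eta/3$. As in Lemma 3.2, $\mathbb E\langle x_i,x_j\rangle\ge1/(1+\gamma)$, so $\mathbb E\|\bar x\|\ge1-\gamma$. The residuals are $z_i=x_i-\sum_{j\ne i}x_j/(m-1+\gamma)$, and they satisfy
$$z_i+\frac1\gamma\sum_jz_j=\frac{m+\gamma}{m-1+\gamma}\,x_i .$$
Thus $(1+1/\gamma)\sum_j|\langle\hat c,z_j\rangle|$ bounds every $|\langle\hat c,x_i\rangle|$, and hence also $|\langle\hat c,\bar x\rangle|$.

Inequality (3) holds for each block, with $k$ equal to its size. Summing gives $\sum_j\mathbb E|\langle\hat c,z_j\rangle|\le12b+6n\delta\le18b$. For $R=\|\bar x\|-|\langle\hat c,\bar x\rangle|\le1$, we obtain
$$\mathbb E[1-R]\le\gamma+18b(1+1/\gamma)\le2\eta/3 .$$
By Markov's inequality, $\operatorname{err}(\hat c,D)\ge R\ge1-\eta$ with probability at least $1/3$. $\square$
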